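# Distributed Learning of Conditional Quantiles in the RKHS: A Proof by Varying One Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Lian (2022) that an average of local kernel quantile estimators attains the learning rate of the central estimator. When all other data are held fixed, a fitted value equals its own response clipped to an interval. This yields two scalar inequalities, which bound the variance and the bias once they are inserted into the first-order optimality condition. The proof uses no empirical process theory, exponential concentration inequality or result on kernel ridge regression. It also removes the entropy assumption and allows strictly more machines.

## 1 Introduction

The divide-and-conquer method splits a sample among several machines and averages the local estimates. Averaging reduces the variance and leaves the bias unchanged, so the two have to be bounded separately. For kernel ridge regression this was done by Zhang et al. (2015) and Lin et al. (2017), using the closed form of the estimator. Quantile regression (Koenker and Bassett, 1978) has no such closed form. For linear and series models, Volgushev et al. (2019) instead bounded the expectation of the remainder in a Bahadur representation.

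In a reproducing kernel Hilbert space (RKHS), the rate for the averaged quantile estimator is the main result (Theorem 2) of Lian (2022). Its proof approximates each local estimate by a weighted ridge estimate. It relies on an entropy bound for a second-order empirical process, Talagrand's inequality, a localization argument and several results of Lin et al. (2017). We know of no other proof. The later distributed methods of Wang et al. (2024) and Chang et al. (2026) use different estimators, based on random features combined with a surrogate loss or with smoothing.

We take expectations directly in the optimality condition. The obstacle is that each fitted value depends on its own response, and we handle this by integrating over that response alone. Several ingredients have precedents. Li et al. (2007) identified the degrees of freedom of kernel quantile regression with the number of interpolated observations. Expressing degrees of freedom as a covariance between noise and fit is the idea of Stein (1981) and Efron (2004). Gibbs et al. (2025a) bounded interpolation probabilities in an RKHS by algorithmic stability, and Gibbs et al. (2025b) related the dual variables of quantile regression to leave-one-out fits. Here we bound the interpolation probability through the covariance between the fit and the quantile score, and show that this one covariance controls both the variance and the bias.

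Section 2 states and proves the result. Section 3 compares the admissible numbers of machines, and Section 4 concludes. The two lemmas are proved in the Appendix.

## 2 Distributed quantile estimation in the RKHS

Fix $\tau\in(0,1)$. We observe $N$ independent copies of $(x,y)$, where $x\in[0,1]$ has law $\rho_X$ and $e=y-f_0(x)$ satisfies $P(e\le0|x)=\tau$. Let $\mathcal H\subset L^2(\rho_X)$ be an RKHS with kernel $K$, and write $\|\cdot\|$ for the $L^2$ norm. The integral operator of $K$ is $\mathcal L=\sum_\nu s_\nu\phi_\nu\otimes\phi_\nu$ with $s_1\ge s_2\ge\dots>0$. Each $v\in\mathcal H$ has an expansion $\sum_\nu v_\nu\phi_\nu$, with $\|v\|^2=\sum_\nu v_\nu^2$ and $\|v\|_{\mathcal H}^2=\sum_\nu v_\nu^2/s_\nu$.

Each of $m$ machines holds $n=N/m$ observations. With $\rho_\tau(u)=u(\tau-I\{u\le0\})$, the local estimates and the distributed estimator are

$$\widehat f_j=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\rho_\tau(y_i-f(x_i))+\lambda\|f\|_{\mathcal H}^2,\qquad \bar f=\frac1m\sum_{j=1}^m\widehat f_j,$$

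where $i$ runs over the data on machine $j$. We impose three conditions.

**(B1)** $f_0=\mathcal L^rg$ for some $g\in\mathcal H$ and $r\in[0,1/2]$.

**(B2)** For some $\alpha>1$ and $C_0>0$, $\|v\|_\infty\le C_0\|v\|^{1-1/\alpha}\|v\|_{\mathcal H}^{1/\alpha}$ for all $v\in\mathcal H$.

**(B3)** Given $x$, the error $e$ has a density $\gamma(\cdot|x)$. Both $\gamma$ and $|\gamma'|$ are at most a constant $B$, and $\inf_x\gamma(0|x)>0$.

These are the assumptions (A1)–(A4) of Lian (2022), with the eigenvalue decay and entropy conditions omitted. By (B3) we can fix $c\in(0,1]$ such that

$$\gamma(t|x)\ge c\quad\text{for all } |t|\le2c \text{ and all } x.\tag{1}$$

Constants $C$ may change from line to line. They do not depend on $N$, $m$ or the data.

**Theorem 1** *Assume (B1)–(B3). Let $\lambda\asymp N^{-\frac{\alpha}{(2r+1)\alpha+1}}$ and $\theta=\frac{(2r+1)\alpha-1}{2(2r+1)\alpha+2}$. For every $z>0$,*

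$$P\Big(\|\bar f-f_0\|>zN^{-\frac{(2r+1)\alpha}{2(2r+1)\alpha+2}}\Big)\le C\big(z^{-2}+m^2N^{-2\theta}\big).$$

*In particular, $\|\bar f-f_0\|=O_p\big(N^{-\frac{(2r+1)\alpha}{2(2r+1)\alpha+2}}\big)$ whenever $m=o(N^\theta)$.*

**Remark 1** *Theorem 2 of Lian (2022) asserts the same rate for $m\lesssim N^{\theta_0}$, where*

$$\theta_0=\min\Big\{\frac{\alpha^2(2r+1)-(8r+2)\alpha+2r+1}{2\alpha^2(2r+1)+2\alpha},\ \frac{2\alpha r}{\alpha(2r+1)+1}\Big\}.$$

*The exponent $\theta$ exceeds the first entry by $\frac{(8r+1)\alpha-(2r+1)}{2\alpha^2(2r+1)+2\alpha}>0$. Hence Theorem 1 contains that result in full.*

We first introduce the norm used in the proof. Put

$$\|v\|_\lambda^2=\|v\|^2+\lambda\|v\|_{\mathcal H}^2,\qquad \kappa=C_0\lambda^{-1/(2\alpha)},\qquad\delta=\lambda^{r+1/2}.$$

Then, for all $v\in\mathcal H$,

$$\|v\|_\infty\le\kappa\|v\|_\lambda,\qquad \lambda|\langle f_0,v\rangle_{\mathcal H}|\le\|g\|_{\mathcal H}\,\delta\|v\|_\lambda.\tag{2}$$

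The first bound is immediate from (B2). For the second, which Lian (2022) also uses, apply Cauchy–Schwarz to $\lambda\sum_\nu s_\nu^{r-1}g_\nu v_\nu$ and note that $\lambda^2s_\nu^{2r-1}=\delta^2(\lambda/s_\nu)^{1-2r}\le\delta^2(1+\lambda/s_\nu)$.

The norm $\|\cdot\|_\lambda$ is an equivalent Hilbert norm on $\mathcal H$. By (2), there are $k_x\in\mathcal H$ with $v(x)=\langle k_x,v\rangle_\lambda$ and $\|k_x\|_\lambda\le\kappa$. On a given machine, write $\|v\|_n^2=\frac1n\sum_iv(x_i)^2$. The following comparison is of a standard type (cf. Caponnetto and De Vito, 2007).

**Lemma 1** *With probability at least $1-4\kappa^4/n$,*

$$\|v\|_\lambda^2\le2\big(\|v\|_n^2+\lambda\|v\|_{\mathcal H}^2\big)\quad\text{for all }v\in\mathcal H.\tag{3}$$

Condition (1) gives the expected loss curvature only near $f_0$. To supply curvature elsewhere, let $q(t)=\frac12(|t|-c)_+^2$ and define on each machine

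$$h=\arg\min_{v\in\mathcal H}J(v),\qquad J(v)=\frac1n\sum_i\big\{\rho_\tau(e_i-v(x_i))+q(v(x_i))\big\}+\lambda\|f_0+v\|_{\mathcal H}^2.$$

The minimizer exists and is unique because $J$ is continuous and strongly convex. Write $t_i=h(x_i)$. The optimality condition gives subgradients $a_i\in\partial\rho_\tau(e_i-t_i)\subset[\tau-1,\tau]$ such that, with $b_i=a_i-q'(t_i)$,

$$\frac1n\sum_ib_iv(x_i)=2\lambda\langle f_0+h,v\rangle_{\mathcal H}\quad\text{for all }v\in\mathcal H.\tag{4}$$

If the vector $(a_i)$ is not unique, we take the one of least Euclidean norm, which is a measurable choice. Setting $v=h$ and using $b_it_i\le|t_i|\le C\|h\|_{\mathcal H}$ gives $\|h\|_{\mathcal H}\le\|f_0\|_{\mathcal H}+C/\lambda$, so all expectations below are finite.

When every $q'(t_i)$ vanishes, (4) is the optimality condition of the original problem. Thus, on machine $j$,

$$\|h\|_\infty\le c\quad\Longrightarrow\quad\widehat f_j=f_0+h.\tag{5}$$

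Let $E_x$ denote expectation given all covariates, and let $\epsilon_i=\tau-I\{e_i\le0\}$. Given the covariates, the $\epsilon_i$ are independent, centered and bounded by one.

**Lemma 2** *For any values of the covariates and every $i$,*

$$E_x[t_i^2]\le C\,E_x[(2\epsilon_i-b_i)t_i],\tag{6}$$

$$\big|E_x[b_i+\gamma(0|x_i)t_i]\big|\le C\,E_x[t_i^2+\epsilon_it_i].\tag{7}$$

**Sketch of Proof of Theorem 1.** We use (4) twice. The choice $v=h$, together with (6), bounds the second moment of $h$. The choice $v=E_xh$, together with (7), bounds its bias. Averaging divides the variance by $m$, and (5) transfers the result to $\bar f$.

**Proof of Theorem 1.** By the choice of $\lambda$, $\delta$ has the order of the claimed rate, and

$$\kappa^2/n\asymp m\delta^2,\qquad \eta:=m\kappa\delta\asymp mN^{-\theta}.$$

Consider first one machine whose covariates satisfy (3).

*Second moment.* Let $M^2=E_x\|h\|_\lambda^2$ and $D=\frac1n\sum_iE_x[\epsilon_it_i]$. Since $E_x\|\frac1n\sum_i\epsilon_ik_{x_i}\|_\lambda^2\le\kappa^2/n$, Cauchy–Schwarz gives

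$$D=E_x\Big\langle\frac1n\sum_i\epsilon_ik_{x_i},h\Big\rangle_\lambda\le\frac{\kappa M}{\sqrt n}.$$

Average (6) over $i$, and use (4) with $v=h$ and then (2):

$$C^{-1}E_x\|h\|_n^2+2\lambda E_x\|h\|_{\mathcal H}^2\le2D-2\lambda E_x\langle f_0,h\rangle_{\mathcal H}\le C\Big(\frac\kappa{\sqrt n}+\delta\Big)M.$$

By (3), the left side is at least $M^2/C$. Hence $M\le C\sqrt m\,\delta$, and

$$M^2\le Cm\delta^2,\qquad D\le Cm\delta^2.\tag{8}$$

*Bias.* Let $\mu=E_xh$, so that $\mu(x_i)=E_xt_i$. Take $v=\mu$ in (4), apply $E_x$, and add $\frac1n\sum_i\gamma(0|x_i)\mu(x_i)^2$ to both sides. By (7) and (2),

$$\begin{aligned}\frac1n\sum_i\gamma(0|x_i)\mu(x_i)^2+2\lambda\|\mu\|_{\mathcal H}^2&=\frac1n\sum_iE_x[b_i+\gamma(0|x_i)t_i]\,\mu(x_i)-2\lambda\langle f_0,\mu\rangle_{\mathcal H}\\&\le C\big\{\kappa(M^2+D)+\delta\big\}\|\mu\|_\lambda.\end{aligned}$$

By (1) and (3), the left side is at least $\frac c2\|\mu\|_\lambda^2$. With (8), this gives

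$$\|E_xh\|_\lambda\le C(1+\eta)\delta.\tag{9}$$

*Averaging.* Let $h_j$ be the function $h$ on machine $j$, and put $\bar h=\frac1m\sum_jh_j$. By Lemma 1, (3) holds on all machines except with probability at most $4m\kappa^4/n\le C\eta^2$. Fix covariates for which it holds on all machines. The $h_j$ are conditionally independent, so (8) and (9) yield

$$E_x\|\bar h\|_\lambda^2\le\max_j\|E_xh_j\|_\lambda^2+\frac1{m^2}\sum_jE_x\|h_j\|_\lambda^2\le C(1+\eta)^2\delta^2.$$

By (5), (2), (8) and Markov's inequality, the conditional probability that $\bar f-f_0\ne\bar h$ is at most

$$\sum_j\frac{\kappa^2}{c^2}E_x\|h_j\|_\lambda^2\le C\eta^2.$$

One more application of Markov's inequality gives

$$P\big(\|\bar f-f_0\|_\lambda>z\delta\big)\le C(1+\eta)^2z^{-2}+C\eta^2.$$

This proves the theorem when $\eta\le1$. When $\eta>1$, the stated bound holds trivially for a large enough $C$. $\square$

**Remark 2** *The proof controls the stronger norm $\|\cdot\|_\lambda$. For $m=o(N^\theta)$ it therefore also gives $\|\bar f-f_0\|_{\mathcal H}=O_p(\lambda^r)$ and $\|\bar f-f_0\|_\infty=O_p(N^{-\theta})$.*

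## 3 Some numerical comparisons

Table 1 evaluates the two exponents. The exponent $\theta$ is always positive. The earlier exponent $\theta_0$ is zero when $r=0$ and can be negative, in which case it admits no value of $m$ for large $N$.

Table 1: Exponents for the admissible number of machines.

| $(\alpha,r)$ | $(2,0)$ | $(4,0)$ | $(2,\frac12)$ | $(4,\frac12)$ | $(20,\frac12)$ |
|---|---|---|---|---|---|
| $\theta_0$ (Lian, 2022) | $0$ | $0$ | $-1/10$ | $5/36$ | $341/820$ |
| $\theta$ (Theorem 1) | $1/6$ | $3/10$ | $3/10$ | $7/18$ | $39/82$ |

The last column shows why it matters to bound the bias directly. In Lian (2022), the distance from a local estimate to its ridge approximation is bounded by a multiple of a quantity $u_3$, and $u_3\ge n^{-3/4}$. For $(\alpha,r)=(20,\frac12)$ and $m\asymp N^{\theta_0}$, $n^{-3/4}$ is about $N^{-0.438}$, while the target rate is about $N^{-0.488}$. As we read it, that argument therefore covers only part of its stated range. Theorem 1 covers all of it.

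## 4 Conclusion

The learning rate of the averaged kernel quantile estimator follows from its optimality condition, a one-dimensional calculation and second-moment bounds. The argument allows a growing number of machines for every $\alpha>1$, which Lian (2022) left open. We do not claim that $\theta$ is the best possible exponent. The bias bound replaces $|\mu(x_i)|$ by $\kappa\|\mu\|_\lambda$, and a finer estimate at that step might allow more machines.

## References

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 331–368.

Chang, J., Wang, Y., Lian, H. and Zhou, W.-X. (2026). Harnessing collaborative networks for nonparametric quantile learning. arXiv:2611.13754.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *Journal of the American Statistical Association*, 99, 619–632.

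Gibbs, I., Cherian, J. J. and Candès, E. J. (2025a). Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*. arXiv:2305.12616.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025b). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

Li, Y., Liu, Y. and Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. *Journal of the American Statistical Association*, 102, 255–268.

Lian, H. (2022). Distributed learning of conditional quantiles in the reproducing kernel Hilbert space. *Advances in Neural Information Processing Systems*, 35.

Lin, S.-B., Guo, X. and Zhou, D.-X. (2017). Distributed learning with regularized least squares. *Journal of Machine Learning Research*, 18(92), 1–31.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135–1151.

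Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Annals of Statistics*, 47, 1634–1662.

Wang, C., Li, T., Zhang, X., Feng, X. and He, X. (2024). Communication-efficient nonparametric quantile regression via random features. *Journal of Computational and Graphical Statistics*.

Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research*, 16, 3299–3340.

## Appendix: Proof of Lemmas

**Proof of Lemma 1.** On $(\mathcal H,\langle\cdot,\cdot\rangle_\lambda)$, let $T=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$. The quadratic forms of $T$ and $ET$ are $\|v\|_n^2$ and $\|v\|^2$. The operators $k_{x_i}\otimes k_{x_i}$ are independent and have Hilbert–Schmidt norm at most $\kappa^2$, so $E\|T-ET\|_{HS}^2\le\kappa^4/n$. By Markov's inequality, $\|T-ET\|_{HS}\le\frac12$ with the stated probability. On that event, $\|v\|^2\le\|v\|_n^2+\frac12\|v\|_\lambda^2$ for all $v$. Adding $\lambda\|v\|_{\mathcal H}^2$ to both sides gives (3). $\square$

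**Proof of Lemma 2.** Fix all covariates and all errors except $e_i$. Drop the index $i$ from $e_i,t_i,a_i,b_i,\epsilon_i$. Let $E$ integrate over $e$ alone, and let $F$ and $\gamma$ be the distribution function and density of $e$. It suffices to prove (6) and (7) for $E$, since we can then integrate over the other errors.

*The fit is a clipped response.* Let $J^+$ and $J^-$ be obtained from $J$ by replacing $\rho_\tau(u)$ in the $i$-th term by $\tau u$ and $(\tau-1)u$, respectively. Then

$$J=\max(J^+,J^-),\qquad J^+(v)-J^-(v)=(e-v(x_i))/n.$$

The unique minimizers $h^\pm$ of $J^\pm$ do not depend on $e$, which enters $J^\pm$ only through an additive constant. Put $t^\pm=h^\pm(x_i)$. Adding $J^+(h^+)\le J^+(h^-)$ and $J^-(h^-)\le J^-(h^+)$ gives $t^-\le t^+$.

If $e>t^+$, then $J(h^+)=\min J^+\le\min J$, so $h=h^+$ and $t=t^+$. Conversely, if $e>t$, then $J=J^+$ near $h$, so $h=h^+$ by convexity and $e>t^+$. The same reasoning applies to $J^-$ with the inequalities on $e$ reversed. Therefore

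$$t=\min\{\max\{e,t^-\},t^+\}.$$

Let $w$ be the value of $t$ at $e=0$. It is the point of $[t^-,t^+]$ nearest to zero, so $|w|\le|t|$. Since $t$ is nondecreasing in $e$, we have $\epsilon(t-w)\ge\min(\tau,1-\tau)|t-w|$. As $E\epsilon=0$,

$$E|t-w|\le C\,E[\epsilon t].\tag{A.1}$$

*Proof of (6).* We have $\epsilon\in\partial\rho_\tau(e)$ and $a\in\partial\rho_\tau(e-t)$, so monotonicity of subgradients gives $(\epsilon-a)t\ge0$. When $e$ lies strictly between $0$ and $w$, we have $t=w$ and $(\epsilon-a)t=|w|$. Hence

$$|w|\,|F(w)-\tau|\le E[(\epsilon-a)t].\tag{A.2}$$

Next, for every $e$,

$$t^2\le c^{-1}|w|\,|F(w)-\tau|+4c|t-w|+2tq'(t).$$

To check this, note that all three terms are nonnegative. If $|t|>2c$, the last is at least $t^2$. If $|t|\le2c$, the first is at least $w^2$ by (1), and the second is at least $t^2-w^2$. Taking expectations and using (A.1) and (A.2),

$$Et^2\le C\big\{E[(\epsilon-a)t]+E[\epsilon t]+E[tq'(t)]\big\}=C\,E[(2\epsilon-b)t].$$

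*Proof of (7).* Let $\pi=P(t^-\le e\le t^+)$ be the probability of interpolation. By (1), the events $\{e\ge c\}$ and $\{e\le-c\}$ each have probability at least $c^2$. If $[t^-,t^+]\subset[-c,c]$, then $t=t^+$ on the first event and $t=t^-$ on the second, so

$$E|t-w|\ge c^2(t^+-t^-)\ge c^2\pi/B.$$

Otherwise $|t|\ge c$ on one of the two events, so $Et^2\ge c^4\ge c^4\pi$. In both cases, by (A.1),

$$\pi\le C\,E[t^2+\epsilon t].\tag{A.3}$$

The variables $a$ and $\tau-I\{e\le w\}$ agree when $e\notin[t^-,t^+]$, and they always differ by at most one. Thus $|Ea-\tau+F(w)|\le\pi$, and

$$\big|E[b+\gamma(0)t]\big|\le\pi+|F(w)-\tau-\gamma(0)w|+B\,E|t-w|+E|q'(t)|.$$

The first and third terms are bounded by (A.3) and (A.1). The second is at most $Bw^2/2\le B\,Et^2/2$ by Taylor's theorem. The fourth is at most $Et^2/c$, since $(|t|-c)_+\le t^2/c$. This proves (7). $\square$
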